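# How Quadratic Must an Objective Be for Local Steps to Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $M$ machines that communicate intermittently, a convex quadratic can be minimized at the optimal rate in one round, whereas a general smooth convex objective needs polynomially many rounds. We study the range in between: objectives whose Hessian lies between $Q$ and $\kappa Q$, for an unknown and arbitrarily ill-conditioned matrix $Q$. (1) For every fixed $\kappa$, a first-order method with linear updates attains the optimal rate for quadratics in $O(\log M)$ rounds. This covers the piecewise quadratics on which local SGD is known to lose to minibatch SGD. (2) For sufficiently long runs, linear speedup takes $\Theta\big(1+\log M/\log\frac{\kappa+1}{\kappa-1}\big)$ rounds. This is unbounded in $M$ for every $\kappa>1$, and it grows like $\kappa$ rather than $\sqrt\kappa$. (3) A second lower bound shows that the optimization term must also grow with $\kappa$. Together, these results characterize the minimax error for all $\kappa$ up to factors of $\log M$, one of which appears in an exponent.

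## 1 Introduction

Suppose that $M$ machines cooperate to minimize a smooth convex function. They communicate $R$ times, and each computes $K$ stochastic gradients between communications, for a total of $T=KR$ per machine. Minibatch SGD spends a whole round on one accurate gradient, while local SGD takes $K$ noisy steps and averages the results. One would like a method that optimizes as quickly as $T$ sequential steps and is as accurate as $MT$ samples.

Woodworth et al. [1] showed that this is possible for quadratic objectives. There, accelerated local SGD has error

$$O\left(\frac{HB^2}{(KR)^2}+\frac{\sigma B}{\sqrt{MKR}}\right) \tag{1}$$

even when $R=1$. Here $H$ is the smoothness, $B$ bounds the norm of a minimizer, and $\sigma^2$ bounds the gradient variance. They also gave a non-quadratic objective on which local SGD is worse than minibatch SGD, and asked whether another method could attain (1) beyond quadratics. For general smooth convex objectives the answer is no. Up to logarithms, nothing improves on the better of accelerated minibatch SGD and accelerated SGD on a single machine [2].

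These two negative results use very different objectives. In [2], the curvature along a line varies by an unbounded factor. In [1], it varies by a factor of two: the only non-quadratic ingredient is $x^2+[x]_+^2$. Is such a mild departure from quadratics hard for every algorithm, or only for local SGD? More generally, how much communication does a given amount of non-quadraticity cost?

We answer these questions using the factor $\kappa$ by which the curvature may vary. This parameter is affine invariant and places no restriction on conditioning or on third derivatives.

### Our contributions

In Section 3, we give a method that **attains (1) for every fixed $\kappa$ with $O(\log M)$ rounds**. The best previous guarantee that we know of for this class needs about $(MT)^{1/4}$ rounds for linear speedup. The method uses only stochastic gradients, fixed linear updates and averaging.

In Section 4, we show that **its number of rounds is optimal up to a universal constant**. For $\kappa\ge2$, linear speedup takes $\Theta(\kappa\log M)$ rounds. A bounded number of rounds suffices only when $\kappa=1$.

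In Section 5, we show that **its optimization term is also optimal**, up to a $\log^2M$ factor that disappears when $K$ is large. Both lower bounds hold for all randomized algorithms, with arbitrary messages and unbounded queries. The resulting formula has the rates of [1] and [2] as its two endpoints.

## 2 Preliminaries

We minimize $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ over a Euclidean space of any finite dimension. As in [1], $F$ is convex and $H$-smooth, and it has a minimizer with $\|x^*\|\le B$ and value $F^*$. A query at $x$ returns $\nabla f(x;z)$ for a fresh sample $z$. This vector has mean $\nabla F(x)$ and variance at most $\sigma^2$, for every $x$. We assume $H,B,\sigma>0$.

Write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ and $\|x\|_Q^2=x^\top Qx$.

**Definition 1.** $F$ is *$\kappa$-quadratic* if there is a matrix $Q\succeq0$ such that, for all $x,y$,

$$\tfrac12\|x-y\|_Q^2\le D_F(x,y)\le\tfrac\kappa2\|x-y\|_Q^2. \tag{2}$$

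Equivalently, $Q\preceq\nabla^2F\preceq\kappa Q$ almost everywhere. The class is closed under sums and affine substitutions, and $\kappa=1$ gives the convex quadratics. The hard instance of [1] has $\kappa=2$. The risk of a linear predictor is $\kappa$-quadratic whenever the second derivative of the loss lies in $[1,\kappa]$, regardless of the feature covariance. Condition (2) is a global form of the Hessian stability used to analyze Newton's method [5, 6].

Algorithms follow the graph oracle model [4]. A query may depend on shared randomness, on everything observed in earlier rounds, and on the same machine's earlier observations in the current round. The algorithm knows $H,B,\sigma,\kappa$, but **it does not know $Q$**. Let $\epsilon_\kappa$ be the minimax value of $\mathbb EF(\hat x)-F^*$ over these problems.

Throughout, $c$ and $C$ denote positive universal constants, and

$$\epsilon_{\rm quad}=\frac{HB^2}{T^2}+\min\left\{\frac{\sigma B}{\sqrt{MT}},HB^2\right\},\qquad \Delta=\min\left\{\frac{HB^2}{R^2},\frac{\sigma B}{\sqrt T}\right\},$$

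$$\rho=\frac{\kappa-1}{\kappa+1},\qquad L=\log(eM).$$

The rate for quadratics is $\epsilon_{\rm quad}$ [1]. The rate for general convex objectives is $\epsilon_{\rm quad}+\Delta$, up to a factor $L^2$ [2]. By *linear speedup* we mean error $O(\sigma B/\sqrt{MT})$.

| Method | Objectives | Rounds for linear speedup |
|---|---|---|
| Local SGD [1, 3] | convex | $M^{3/2}T^{1/2}$ |
| Accelerated minibatch SGD [2] | convex | $(MT)^{1/4}$ |
| Accelerated local SGD [1] | quadratic | $1$ |
| **Our upper bound** (Section 3) | $\kappa$-quadratic | $1+\log M/\log(1/\rho)$ |
| **Our lower bound** (Section 4) | $\kappa$-quadratic | $1+\log M/\log(1/\rho)$ |

*Table 1: Round complexities for $H=B=\sigma=1$, large $M$ and sufficiently large $T$, omitting constants.*

**Existing analyses beyond quadratics.** Glasgow, Yuan and Ma [3] showed that the local SGD guarantee of [1] is tight, again using a piecewise quadratic. Yuan and Ma [7] obtain better rates when the Hessian is Lipschitz, which excludes these examples.

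The two closest works are [8] and [9]. Sadchikov et al. [8] consider a quadratic plus an $\varepsilon H$-smooth convex function. They reduce the drift term of local SGD by a factor $\varepsilon^{1/3}$, but it still decays only polynomially in $R$. Bullins et al. [9] solve Newton subproblems by one-shot averaging. Their method needs quasi-self-concordance and an additional oracle for Hessian-vector products. Other work strengthens the oracle by allowing samples to be reused [10, 11]. We keep the oracle of [1].

## 3 Good News: Bounded $\kappa$ Is Almost as Good as Quadratic

The quadratic analysis of [1] relies on $\nabla F$ commuting with averages. This fails for $\kappa>1$, and the resulting bias does not shrink with $M$. We use a different property of quadratics, which degrades gradually with $\kappa$: they have the same curvature at every scale.

For $\Lambda\ge1$, define the *dilation*

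$$h(v)=\Lambda^{-2}F(\Lambda v).$$

Since $D_h(v,v')=\Lambda^{-2}D_F(\Lambda v,\Lambda v')$, the function $h$ is $H$-smooth and satisfies (2) with the same $Q$. Its stochastic gradient $\Lambda^{-1}\nabla f(\Lambda v;z)$ has variance only $\sigma^2/\Lambda^2$. A single machine therefore has nearly exact access to a function with roughly the curvature of $F$.

We use $h$ as a preconditioner. Averaging across machines provides accurate gradients of $F$, and local steps on $h$ deal with the conditioning. The local solver is AC-SA [12], recalled in Appendix A.

**Dilated local AC-SA.** Let $\Lambda=R\sqrt M$ and $n=\lfloor R/4\rfloor-1$. The scalars $W_i,a_i,b_i,\tau_i,\omega_i$ are fixed in advance. They are specified in Appendix A, along with two degenerate cases in which the method stops early.

1. Use $\lceil R/2\rceil$ rounds to compute $x_0$ by minibatch or single-machine AC-SA, whichever has the better guarantee. Set $y_0=x_0$ and $v_{-1}=\theta_{-1}=0$.
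2. For $i=0,\dots,n$:
   - If $i\ge1$, set $y_i=\dfrac{W_{i-1}x_{i-1}+\omega_ia_iv_{i-1}}{W_{i-1}+\omega_ia_i}$.
   - *Minibatch round.* Each machine makes $\lfloor K/2\rfloor$ queries at $y_i$ and as many at $\Lambda y_i$. Let $g_i$ and $\tilde g_i$ be the two overall averages, and set $\theta_i=\theta_{i-1}+a_ig_i-b_i\tilde g_i/\Lambda$.
   - *Local round.* Each machine starts at $v_{i-1}$ and takes $K$ steps of AC-SA on $\frac12\|v\|^2+\tau_ih(v)+\langle\theta_i,v\rangle$. Let $v_i$ be the average of their outputs.
   - If $i\ge1$, set $x_i=(W_{i-1}x_{i-1}+a_iv_i)/W_i$.
3. Return $\hat x=x_n$.

Each machine stores $O(1)$ vectors, and each round averages at most two.

**Theorem 1.** *For all $\kappa\ge1$ and $R\ge8$, dilated local AC-SA satisfies*

$$\mathbb EF(\hat x)-F^*\le C\left(\epsilon_{\rm quad}+\min\left\{\frac{\kappa HB^2}{T^2},\Delta\right\}+\Delta\,\rho^{R/132}\right).$$

Thus the penalty $\Delta$, which is unavoidable for general convex objectives, decays geometrically in $R$ until it reaches the level $\kappa HB^2/T^2$.

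The proof is in Appendix A. It builds an estimate sequence [16] from lower models of $F$ whose curvature is supplied by $h$. Each local problem only needs constant relative accuracy, so no logarithm multiplies the rate.

**Prior work on preconditioning.** Using an inexpensive function with similar curvature as a preconditioner is the idea behind DANE [14] and SPAG [15], where that function is a local empirical risk. Querying far away to reduce noise on quadratics appears in derivative-free optimization [13]. Here, distant queries supply the preconditioner.

This uses the fact that the variance bound holds everywhere. The quadratic result of [1] uses it as well, since its one-shot iterates can travel a distance $\sqrt MB$ along flat directions.

## 4 Bad News: Every $\kappa>1$ Requires Communication

One might hope to improve Theorem 1 in two ways. A constant number of rounds might suffice when $\kappa$ is close to one. Also, if $Q$ were known, preconditioned acceleration would converge on a time scale of $\sqrt\kappa$ rather than $\kappa$. The next theorem rules out both improvements.

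**Theorem 2.** *For all $\kappa>1$, all $M,K,R\ge1$ and every real $s\ge1$,*

$$\epsilon_\kappa\ge c\,\min\left\{\frac{HB^2}{s^2R^2},\ \frac{\sigma B}{M^{1/(2s)}\sqrt{sT}}\right\}\rho^{14sR}.$$

*In particular, $s=L$ gives $\epsilon_\kappa\ge cL^{-2}\Delta\rho^{14LR}$.*

The proof is in Appendix B. The hard instance is a chain in which each link depends on the mean and the half-difference of two neighboring coordinates. When these are large, both have curvature one, so distant queries are of little use. Near the optimum, the mean has curvature $1/\kappa$ and the half-difference has curvature $\kappa$.

No curvature changes by more than a factor $\kappa$. However, the two changes go in opposite directions, so the problem near the optimum has condition number of order $\kappa^2$. The force between neighbors is bounded, which lets the noise hide each link for most of a round.

Combining Theorems 1 and 2 determines the number of rounds needed for linear speedup.

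**Corollary 1.** *Let $\kappa>1$ and $R_\kappa=\log M/\log(1/\rho)$.*

1. *If $R\ge8+66R_\kappa$, then $\epsilon_\kappa\le C\big(\kappa HB^2/T^2+\sigma B/\sqrt{MT}\big)$.*
2. *If $R\le R_\kappa/232$ and $T\ge\kappa^4\sigma^2/(HB)^2$, then $\epsilon_\kappa\ge c\,M^{1/8}\,\sigma B/\sqrt{MT}$.*

*Proof.* In the first case $\rho^{R/132}\le M^{-1/2}$, and Theorem 1 applies.

For the second, $\rho^R\le e^{-2R/\kappa}\le\kappa^2/R^2$, so the assumption on $T$ gives $HB^2/R^2\ge\rho^R\sigma B/\sqrt T$. Theorem 2 with $s=2$ then yields $\epsilon_\kappa\ge cM^{-1/4}\rho^{29R}\sigma B/\sqrt T$. Finally, $\rho^{29R}\ge M^{-1/8}$. ∎

For $H=B=\sigma=1$, this proves the last two rows of Table 1 once $T\ge\max\{\kappa^4,(\kappa^2M)^{1/3}\}$. When $\kappa\ge2$, we have $R_\kappa=\Theta(\kappa\log M)$. When $\kappa=1+\delta$ with $\delta$ small, we have $R_\kappa=\Theta(\log M/\log(1/\delta))$. A constant number of rounds therefore suffices only if $\delta$ is polynomially small in $M$.

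## 5 More Bad News: The Optimization Term Grows with $\kappa$

Theorem 1 also contains the term $\kappa HB^2/T^2$, which does not decay geometrically. It reflects a separate obstruction.

**Theorem 3.** *For all $\kappa\ge1$ and all $M,K,R\ge1$,*

$$\epsilon_\kappa\ge c\left(\epsilon_{\rm quad}+\frac1{L^2}\min\left\{\frac{\kappa HB^2}{T^2},\Delta\right\}\right).$$

*The factor $1/L^2$ can be omitted when $\kappa\le K^2/L^2$.*

The construction, also in Appendix B, starts from a quadratic chain and adds links between coordinates at distance about $\sqrt\kappa$. These links stiffen the slow modes by a factor of order $\kappa$, while changing the smoothness only by a constant. They exert bounded force, so noise can hide them. An algorithm then moves at the speed of the short links but suffers the error of the long ones.

**The minimax rate.** For $R\ge8$, our three theorems give

$$c\left(\epsilon_{\rm quad}+\frac{\min\{\kappa HB^2/T^2,\Delta\}+\Delta\rho^{14LR}}{L^2}\right)\le\epsilon_\kappa\le C\left(\epsilon_{\rm quad}+\min\left\{\frac{\kappa HB^2}{T^2},\Delta\right\}+\Delta\rho^{R/132}\right).$$

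At $\kappa=1$ this is the rate of [1], and as $\kappa\to\infty$ it becomes the rate of [2]. It also answers the question in our title. Suppose $\Delta\gg\epsilon_{\rm quad}$, so that there is room to improve. Ignoring logarithms, local steps can beat both accelerated minibatch SGD and single-machine accelerated SGD exactly when

$$\kappa\ll\min\left\{R,\ K^2,\ \frac{\sigma T^{3/2}}{HB}\right\}.$$

## 6 Future Work

The threshold for linear speedup is tight up to constants, but the error below that threshold is not. The lower bound loses a factor $L^2$, as in [2], and a factor $L$ in the exponent. Both losses arise because the luckiest machine may uncover several links in one round.

Our results use the noise model of [1] in an essential way. The upper bound needs bounded variance far from the optimum, which typically fails in regression with random features. The lower bounds use high dimension and sample losses $f(\cdot;z)$ that need not be convex. We do not determine the dependence on $\kappa$ when each sample loss is smooth and convex and the variance is bounded only at $x^*$.

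## References

[1] B. Woodworth, K. K. Patel, S. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir, N. Srebro. Is local SGD better than minibatch SGD? ICML 2020.

[2] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT 2021.

[3] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS 2022.

[4] B. Woodworth, J. Wang, A. Smith, H. B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS 2018.

[5] S. P. Karimireddy, S. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS 2020.

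[7] H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. NeurIPS 2020.

[8] A. Sadchikov, S. Chezhegov, A. Beznosikov, A. Gasnikov. Local SGD for near-quadratic problems: improving convergence under unconstrained noise conditions. arXiv:2409.10478.

[9] B. Bullins, K. K. Patel, O. Shamir, N. Srebro, B. Woodworth. A stochastic Newton algorithm for distributed convex optimization. NeurIPS 2021.

[10] J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. COLT 2017.

[11] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354.

[12] G. Lan. An optimal method for stochastic composite optimization. Mathematical Programming, 2012.

[13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT 2013.

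[14] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML 2014.

[15] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML 2020.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[17] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[18] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[19] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS 2023.

[20] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

## A Proofs from Section 3

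We first recall AC-SA. Given $\gamma>0$ and $\hat u_0=u_0$, let $\alpha_t=\gamma t$ and $S_t=\alpha_1+\dots+\alpha_t$. The method iterates

$$m_t=\frac{S_{t-1}\hat u_{t-1}+\alpha_tu_{t-1}}{S_t},\qquad u_t=u_{t-1}-\alpha_tg_t,\qquad \hat u_t=\frac{S_{t-1}\hat u_{t-1}+\alpha_tu_t}{S_t},$$

where $g_t$ is a stochastic gradient at $m_t$. The following guarantee is standard [12]. We include a proof of the form that we need.

**Lemma 1.** *Let $\phi$ be convex and $H'$-smooth with minimizer $u^*$, and let the gradients be unbiased with variance at most $\nu^2$. If $\gamma\le1/(4H')$, then*

$$\mathbb E\phi(\hat u_k)-\phi(u^*)\le\frac{\|u_0-u^*\|^2}{\gamma k^2}+\gamma k\nu^2.$$

*Proof.* Let $e_t=\phi(\hat u_t)-\phi(u^*)$. Since $H'\alpha_t^2/S_t\le\frac12$, smoothness and convexity at $m_t$ give

$$S_te_t\le S_{t-1}e_{t-1}+\alpha_t\langle\nabla\phi(m_t),u_t-u^*\rangle+\tfrac14\|u_t-u_{t-1}\|^2.$$

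The update satisfies

$$2\alpha_t\langle g_t,u_t-u^*\rangle=\|u_{t-1}-u^*\|^2-\|u_t-u^*\|^2-\|u_t-u_{t-1}\|^2.$$

By unbiasedness and Young's inequality,

$$\alpha_t\mathbb E\langle\nabla\phi(m_t)-g_t,u_t-u^*\rangle\le\alpha_t^2\nu^2+\tfrac14\mathbb E\|u_t-u_{t-1}\|^2.$$

Hence $\mathbb E[S_te_t+\frac12\|u_t-u^*\|^2]$ increases by at most $\alpha_t^2\nu^2$ in step $t$. Sum over $t$, and use $S_k\ge\gamma k^2/2$ and $\sum_t\alpha_t^2\le\gamma kS_k$. ∎

### Proof of Theorem 1

**Initialization.** If $\sigma B/\sqrt{MT}\ge HB^2$, the method returns $0$, which has error at most $HB^2/2$. Assume otherwise.

With $\gamma=\min\{1/(4H),B/(\nu k^{3/2})\}$, Lemma 1 gives error $4HB^2/k^2+2\nu B/\sqrt k$ from the origin. Minibatch AC-SA has $k\ge R/2$ and $\nu^2=\sigma^2/(MK)$. Single-machine AC-SA has $k\ge T/2$ and $\nu=\sigma$. The better of the two satisfies

$$\mathbb EF(x_0)-F^*\le\epsilon_0:=16(\epsilon_{\rm quad}+\Delta).$$

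If $K\le16$, then $\kappa HB^2/T^2\ge\Delta/256$, and the method returns $x_0$. From now on $K\ge17$. Note that $R/11\le n\le R/4-1$.

**Parameters.** Set

$$W_0=\frac{B^2}{\epsilon_0},\qquad \bar\tau=\frac{K^2}{288H},\qquad \bar a=\frac B\sigma\sqrt{\frac{MK}{n}}.$$

For $i\ge1$, let $a_i$ be the largest $a$ satisfying

$$2(\kappa-1)a\le W_{i-1},\qquad 2\kappa a^2\le\bar\tau(W_{i-1}+a),\qquad a\le\bar a, \tag{3}$$

and let $W_i=W_{i-1}+a_i$. Define $\tau_i=\min\{W_i/\kappa,\bar\tau\}$ for $i\ge0$. Put $a_0=0$ and $b_0=\tau_0$, and for $i\ge1$ put

$$b_i=\tau_i-\tau_{i-1}\in[0,a_i/\kappa],\qquad \omega_i=\frac{\tau_{i-1}}{\tau_{i-1}+2b_i}.$$

The local rounds use $\gamma=36/K^2$. This is admissible in Lemma 1 because $1+\tau_iH\le K^2/144$.

These choices ensure that, for $i\ge1$,

$$2\kappa a_i^2\le W_i(\tau_{i-1}+2b_i). \tag{4}$$

If $\tau_i=\bar\tau$, this follows from the second constraint in (3). Otherwise, the right side equals $(W_{i-1}+a_i)(W_{i-1}+2a_i)/\kappa$. This is at least $\frac2\kappa(a_i+W_{i-1}/2)^2$, which is at least $2\kappa a_i^2$ by the first constraint.

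**Noise.** We have $\tau_i\le W_0+n\bar a\le B\sqrt{MT}/\sigma$. The gradients in a local round therefore have variance at most

$$\tau_i^2\sigma^2/\Lambda^2\le B^2K/R. \tag{5}$$

The error made in a minibatch round is

$$\xi_i=a_i\big(g_i-\nabla F(y_i)\big)-b_i\big(\tilde g_i/\Lambda-\nabla h(y_i)\big).$$

It has conditional mean zero, and each of the two independent averages contains at least $MK/3$ samples. Thus $\mathbb E\|\xi_i\|^2\le6\bar a^2\sigma^2/(MK)=6B^2/n$ for $i\ge1$. By (5), $\mathbb E\|\xi_0\|^2\le B^2$. In total,

$$\sum_{i=0}^n\mathbb E\|\xi_i\|^2\le7B^2. \tag{6}$$

**The estimate sequence.** Let $\ell_i(v)=F(y_i)+\langle\nabla F(y_i),v-y_i\rangle$, and define

$$\Psi_0(v)=\tfrac12\|v\|^2+W_0F(x_0)+\tau_0D_h(v,x_0)+\langle\xi_0,v\rangle,$$

$$\Psi_i(v)=\Psi_{i-1}(v)+a_i\ell_i(v)+b_iD_h(v,y_i)+\langle\xi_i,v-v_{i-1}\rangle.$$

Up to an additive constant, $\Psi_i$ is the objective of the $i$th local round.

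Both $F$ and $h$ satisfy (2). Therefore $b_iD_h(x^*,y_i)\le a_iD_F(x^*,y_i)$ for $i\ge1$, and $\tau_0D_h(x^*,x_0)\le W_0(F(x_0)-F^*)$. It follows that

$$\mathbb E\Psi_n(x^*)\le W_nF^*+\tfrac12B^2+2W_0\epsilon_0=W_nF^*+\tfrac52B^2. \tag{7}$$

For the other direction, define

$$\delta_i=\Psi_i(v_i)-\min\Psi_i,\qquad d_i=v_i-v_{i-1},\qquad V_i=\min\Psi_i-W_iF(x_i),$$

and let $v_i^*$ minimize $\Psi_i$. The function $\Psi_i$ is $1$-strongly convex in the norm $\|v\|_i^2=\|v\|^2+\tau_i\|v\|_Q^2$, so $\|v_i-v_i^*\|_i^2\le2\delta_i$. For $i\ge1$, this gives

$$\Psi_{i-1}(v_i)-\min\Psi_{i-1}\ge\tfrac12\|v_i-v_{i-1}^*\|_{i-1}^2\ge\tfrac14\|d_i\|_{i-1}^2-\delta_{i-1}.$$

Let $X_i=\omega_i\|d_i\|_Q^2+(1-\omega_i)\|v_i-y_i\|_Q^2$. Using $D_h(v_i,y_i)\ge\frac12\|v_i-y_i\|_Q^2$, we obtain

$$\min\Psi_i\ge\min\Psi_{i-1}+a_i\ell_i(v_i)+\frac{\tau_{i-1}+2b_i}{4}X_i+\tfrac14\|d_i\|^2+\langle\xi_i,d_i\rangle-\delta_{i-1}-\delta_i. \tag{8}$$

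The definitions of $x_i$ and $y_i$ imply

$$W_i(x_i-y_i)=a_i\big[\omega_id_i+(1-\omega_i)(v_i-y_i)\big].$$

By (2) and convexity,

$$W_iF(x_i)\le W_{i-1}F(x_{i-1})+a_i\ell_i(v_i)+\frac{\kappa a_i^2}{2W_i}X_i. \tag{9}$$

Subtract (9) from (8), and apply (4) and Young's inequality:

$$V_i\ge V_{i-1}+\tfrac18\|d_i\|^2-2\|\xi_i\|^2-\delta_{i-1}-\delta_i. \tag{10}$$

Evaluating $\Psi_0$ at $v_0$ shows that (10) also holds for $i=0$, with $V_{-1}=\delta_{-1}=0$.

**The local errors.** Apply Lemma 1 conditionally on the start of a local round. By convexity, its bound also holds for the average over machines. With (5),

$$\mathbb E\delta_i\le\frac{\mathbb E\|v_{i-1}-v_i^*\|^2}{36}+\frac{36B^2}{R}\le\frac{2\mathbb E\|d_i\|^2+4\mathbb E\delta_i}{36}+\frac{36B^2}{R}.$$

All iterates have finite second moments, so we may rearrange this as

$$2\mathbb E\delta_i\le\tfrac18\mathbb E\|d_i\|^2+81B^2/R.$$

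Summing (10) and using (6) gives $\mathbb EV_n\ge-14B^2-\frac{81}4B^2$. Together with (7), this yields

$$\mathbb EF(x_n)-F^*\le37B^2/W_n.$$

**Growth of the weights.** One of the three constraints in (3) is tight for at least $n/3$ indices.

- If it is the first, then $\kappa>1$ and each such step multiplies the weight by $1+\frac1{2(\kappa-1)}\ge\rho^{-1/4}$. Hence $W_n\ge W_0\rho^{-n/12}$.
- If it is the second, each such step has $\sqrt{W_i}-\sqrt{W_{i-1}}\ge a_i/(2\sqrt{W_i})=\sqrt{\bar\tau/(8\kappa)}$. Hence $W_n\ge n^2\bar\tau/(72\kappa)$.
- If it is the third, then $W_n\ge n\bar a/3$.

Since also $W_n\ge W_0$ and $n\ge R/11$,

$$\frac{B^2}{W_n}\le\epsilon_0\rho^{R/132}+\min\left\{\frac{C\kappa HB^2}{T^2},\epsilon_0\right\}+\frac{C\sigma B}{\sqrt{MT}}.$$

Substituting the value of $\epsilon_0$ completes the proof. ∎

## B Proofs from Sections 4 and 5

Both lower bounds follow from one reduction. It builds on Nesterov's chains [16], the rarely informative oracles and smoothed progress indicators of [2, 17], and the random rotations of [18]. Related uses of rotation invariance for matrix-vector queries appear in [19]. The additional difficulty here is to preserve (2) while allowing queries of any norm.

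**Definition 2.** A *chain* with parameters $(\kappa',H',B',\Gamma,w,\beta)$ is a function

$$\Phi(y)=\tfrac12y^\top Py-\langle\zeta,y\rangle+G(y),\qquad y\in\mathbb R^N,$$

with the following properties.

- **(a)** $P$ is symmetric and tridiagonal, with $\beta=0$ if it is diagonal and $\beta=1$ otherwise. Also, $\zeta_j=0$ for $j>w$.
- **(b)** $\nabla G$ is bounded and Lipschitz. If $y_j=0$ for all $j>m$, then $\partial_jG(y)=0$ for $j>m+w$, and $\|(\partial_jG(y))_{j>m}\|\le\Gamma$.
- **(c)** For some $Q\succ0$, both $P$ and (almost everywhere) $\nabla^2\Phi$ lie between $Q$ and $\kappa'Q$ and are at most $H'I$. The minimizer of $\Phi$ has norm at most $B'$.

Write $\operatorname{gap}(J)=\min\{\Phi(y):y_j=0\text{ for all }j>J\}-\min\Phi$.

**Lemma 2.** *Let $\Phi$ be a chain with $\kappa'<\kappa$ or with $G=0$. Let $p\in(0,1]$ and $t>0$, and let $J<N$ be an integer with*

$$J\ge\left\lfloor w+\beta T+2wR\,\frac{\log M+Kp(e^t-1)}{t}\right\rfloor. \tag{11}$$

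*Then, reading the second entry as $\infty$ when $\Gamma=0$,*

$$\epsilon_\kappa\ge\frac{\operatorname{gap}(J)}4\min\left\{\frac{HB^2}{2H'B'^2},\ \frac{\sigma B\sqrt p}{8\Gamma B'}\right\}.$$

*Proof.* Replace $\Phi$ by $\mu\ell^2\Phi(\cdot/\ell)$, where

$$\ell=B/B',\qquad \mu=\min\{H/(2H'),\ \sigma\sqrt p/(8\Gamma\ell)\}.$$

We may then assume $H'\le H/2$, $B'=B$ and $8\Gamma\le\sigma\sqrt p$, and we must show $\epsilon_\kappa\ge\operatorname{gap}(J)/4$.

We will choose a large radius $r$, then a small $\alpha$, and then a large dimension $d$. Fix a smooth function $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and has $|\vartheta'|\le2$.

**Step 1: The objective.** Let $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$. Draw independent Haar orthogonal matrices $O_1,\dots,O_N$, and set $u_j=O_je_1$ and $y_j(x)=\langle u_j,x_j\rangle$. With $\chi(x)=\vartheta(\|x\|/r)$, define

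$$F_0(x)=\tfrac12\sum_{j,l}P_{jl}\langle O_j^\top x_j,O_l^\top x_l\rangle-\langle\zeta,y(x)\rangle,$$

$$F_1(x)=F_0(x)+G(y(x)),\qquad F(x)=F_0(x)+\chi(x)G(y(x)).$$

In rotated coordinates, $F_1$ is the direct sum of $\Phi$ and $d-1$ copies of $\frac12y^\top Py$. By (c), the Hessians of $F_0$ and $F_1$ lie between $Q\otimes I$ and $\kappa'Q\otimes I$, and are at most $H/2$.

The function $G$ is Lipschitz, while $\|\nabla\chi\|=O(1/r)$ and $\|\nabla^2\chi\|=O(1/r^2)$. Therefore, almost everywhere and uniformly in $d$,

$$\nabla^2F=\chi\nabla^2F_1+(1-\chi)\nabla^2F_0+O(1/r).$$

For large $r$, it follows that $F$ is $\kappa$-quadratic, $H$-smooth and $\frac12\lambda_{\min}(Q)$-strongly convex. If $G=0$, it is exactly quadratic.

Since $F=F_1$ on the ball of radius $r>B$, the two functions have the same minimizer, and $F^*=\min\Phi$. By strong convexity, we can also take $r$ so large that

$$F(x)-F^*\ge\operatorname{gap}(J)\qquad\text{whenever }\|x\|>r. \tag{12}$$

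**Step 2: The oracle.** Let $\mathrm{dist}_j(y)$ be the distance from $(y_j,\dots,y_N)$ to the centered cube of half-width $\alpha/\sqrt N$. Set $\lambda_j(y)=1-\vartheta(\mathrm{dist}_j(y)/\alpha)$, with $\lambda_j=1$ for $j\le0$. These functions are continuously differentiable, and $\|\nabla\lambda_j\|\le2/\alpha$. Define

$$\pi^-_j(y)=\lambda_j(y)y_j,\qquad \pi^+_j(y)=\lambda_{j-w}(y)y_j,\qquad G^\pm=G\circ\pi^\pm.$$

We compare these three versions of $G$ at a point $y$. Let $m$ be the largest index with $\mathrm{dist}_m(y)>2\alpha$, or $0$ if there is none. Then $\|y_{>m}\|\le3\alpha$, and $\lambda_j\equiv1$ near $y$ for $j\le m$. By Cauchy–Schwarz, the Jacobians of $\pi^\pm$ have norm at most $1+3\alpha\cdot2/\alpha=7$.

Let $y^0=(y_1,\dots,y_m,0,\dots,0)$ and $g=\nabla G(y^0)$. The points $y$ and $\pi^\pm(y)$ are within $3\alpha$ of $y^0$, so the values of $G,G^+,G^-$ differ by $O(\alpha)$. By (b), $g$ is supported on the indices $j\le m+w$, where $\pi_j^+$ is locally the identity. Hence

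$$\nabla G(y)=g+O(\alpha),\qquad \nabla G^+(y)=g+O(\alpha),$$

$$\nabla G^-(y)=g+\sum_{j>m}g_j\big((\lambda_j-1)e_j+y_j\nabla\lambda_j\big)+O(\alpha).$$

The sum has norm at most $7\Gamma$, and the $O(\alpha)$ terms are uniform in $y$.

Draw independent coins $z\sim\mathrm{Bernoulli}(p)$ and $z'\sim\mathrm{Bernoulli}(\alpha)$, and let

$$f(x;z,z')=F_0(x)+\chi(x)\left[G^-+\frac zp(G^+-G^-)+\frac{z'}\alpha(G-G^+)\right](y(x)). \tag{13}$$

Then $\mathbb Ef=F$. The gradient variance is at most $(7\Gamma+O(\alpha))^2/p+O(\alpha)$, which is below $\sigma^2$ for small $\alpha$. With probability at least $1-MT\alpha$, all the coins $z'$ are zero.

**Step 3: Depth.** Give each machine a counter, initially $w$. A query with coin $z$ increases the counter by $\beta+wz$. At each communication, all counters are replaced by their maximum. The *depth* of a query is the value of the counter just before it, and the depth of the output is the final value.

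The output has depth $w+\beta T+w\sum_{i=1}^RZ_i$, where each $Z_i$ is the maximum of $M$ variables with law $\mathrm{Binomial}(K,p)$. By Jensen's inequality,

$$e^{t\mathbb EZ_i}\le M\exp\big(Kp(e^t-1)\big).$$

Markov's inequality and (11) show that the output has depth at most $J$ with probability at least $\frac12$.

Call a point $x$ of depth $I$ *good* if either $\|x\|>2r$, or $|y_j(x)|<\alpha/\sqrt N$ for all $j>I$. In the second case, near $y(x)$, the function $G^-$ depends only on $y_{\le I}$ and $G^+$ depends only on $y_{\le I+w}$.

Consider an *idealized run* in which all $z'=0$, and a query of depth $I$ is answered after setting $u_j=0$ for $j>I+wz$ inside the bracket of (13). If every query in this run is good and all the true coins $z'$ vanish, then it coincides with the true run.

**Step 4: All points are good with high probability.** Work in the idealized run. Condition on the coins and the algorithm's randomness, so that all depths are fixed.

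Let $U_j=O_{j+1}O_j^\top$. Then $u_1,U_1,\dots,U_{N-1}$ are independent, each $U_j$ is Haar, and $u_{j+1}=U_ju_j$. When $\beta=1$, the quadratic part of $\nabla F_0(x)$ depends on the rotations only through the *products* $U_jx_j$ and $U_j^\top x_{j+1}$. When $\beta=0$, it does not depend on them, and there are no products. By the definition of the counters, a point of depth $I$ is a function of $u_1,\dots,u_I$ and the products of queries of depth less than $I$.

For $I<N$, let $\mathcal G_I$ be the $\sigma$-field generated by $u_1$, all the matrices $U_j$ with $j\ne I$, and the products of queries of depth less than $I$. It determines $u_1,\dots,u_I$ and all points of depth at most $I$. Define

$$E_I=\operatorname{span}\{x_I,\ U_I^\top x_{I+1}:\ x\text{ a query of depth}<I\}$$

if $\beta=1$, and $E_I=\{0\}$ otherwise. This subspace has dimension at most $q=2MT$.

The matrix $U_I$ enters $\mathcal G_I$ only through adaptively chosen products. By invariance of Haar measure, given $\mathcal G_I$ it is known on $E_I$ and is a uniformly random isometry from $E_I^\perp$ to $(U_IE_I)^\perp$.

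Let $\Pi_E$ denote orthogonal projection onto $E$. Then $u_{I+1}$ is the sum of the known vector $U_I\Pi_{E_I}u_I$ and a uniformly oriented vector of norm at most one in $(U_IE_I)^\perp$. For every $\mathcal G_I$-measurable subspace $E$ of dimension at most $q$, we get

$$\mathbb E\|\Pi_Eu_{I+1}\|^2\le\mathbb E\|\Pi_{E_I}u_I\|^2+\frac q{d-q}. \tag{14}$$

The subspace $E_{I+1}$ is $\mathcal G_I$-measurable, and $E_1=\{0\}$. By induction, the right side of (14) is at most $Nq/(d-q)$.

Now let $x$ have depth $I$, and let $j>I$. Then

$$y_j(x)=\langle U_{I+1}^\top\cdots U_{j-1}^\top x_j,\ u_{I+1}\rangle,$$

and the first vector is $\mathcal G_I$-measurable. Applying (14) to its span gives

$$\mathbb E\big[y_j(x)^2\,\mathbf 1\{\|x\|\le2r\}\big]\le\frac{4r^2Nq}{d-q}.$$

By Markov's inequality and a union bound, all queries and the output are good with probability tending to one as $d\to\infty$.

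**Step 5: Conclusion.** For small $\alpha$ and large $d$, with probability at least $\frac13$ the true output $\hat x$ is good and has depth at most $J$. On this event, either (12) applies, or $\|\hat x\|\le r$ and

$$F(\hat x)=F_1(\hat x)\ge\Phi(y(\hat x))\ge F^*+\operatorname{gap}(J)-O(\alpha).$$

For small $\alpha$, the expected error is therefore at least $\operatorname{gap}(J)/4$. The same holds for some fixed choice of the rotations. ∎

In the constructions below, $\psi_a$ is the Huber function. It equals $u^2/2$ for $|u|\le a$ and $a|u|-a^2/2$ otherwise. Thus $|\psi_a'|\le a$, and $\psi_a''\in\{0,1\}$ almost everywhere.

### Proof of Theorem 2

Let $J=\lfloor7sR\rfloor$ and $N=J+1$. Take $\kappa'\in(1,\kappa)$ with $\kappa'\le J$, and put $\rho'=(\kappa'-1)/(\kappa'+1)$. Write $\bar y_j=(y_j+y_{j+1})/2$ and $\tilde y_j=(y_j-y_{j+1})/2$. Define

$$\Phi(y)=\frac12\sum_{j<N}\big(\bar y_j^2+\tilde y_j^2\big)+\frac{y_N^2}4-\frac{y_1}2+G(y),$$

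$$G(y)=\sum_{j<N}\left[(\kappa'-1)\,\psi_{1/\kappa'}(\tilde y_j)-\Big(1-\frac1{\kappa'}\Big)\psi_1(\bar y_j)\right].$$

The quadratic part has $P=\operatorname{diag}(\frac12,1,\dots,1)$, so $\beta=0$. Each summand of $G$ has zero gradient at the origin and partial derivatives bounded by one. Hence (a) and (b) hold with $w=\Gamma=1$.

The curvature in $\bar y_j$ is $1/\kappa'$ or $1$, and the curvature in $\tilde y_j$ is $1$ or $\kappa'$. The matrix inequalities in (c) therefore hold with $H'=\kappa'$ and

$$\|y\|_Q^2=\sum_{j<N}\big(\bar y_j^2/\kappa'+\tilde y_j^2\big)+\tfrac12y_N^2.$$

We claim that the minimizer is $y_j^*=\rho'^{\,j-1}$. At this point,

$$\bar y_j=\frac{\kappa'}{\kappa'+1}y_j^*<1,\qquad \tilde y_j=\frac1{\kappa'+1}y_j^*<\frac1{\kappa'}.$$

So the terms with index $j$ add up, locally, to $\bar y_j^2/(2\kappa')+\kappa'\tilde y_j^2/2$. The derivatives of this expression in $y_j$ and $y_{j+1}$ are $y_j^*/2$ and $-y_{j+1}^*/2$. They cancel against the neighboring links and the two end terms, which proves the claim.

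Consequently $\|y^*\|^2\le1/(1-\rho'^2)\le\kappa'$, and we may take $B'=\sqrt{\kappa'}$. If $y_N=0$, then

$$\Phi(y)-\Phi(y^*)\ge\tfrac12\|y-y^*\|_Q^2\ge\tfrac14\rho'^{\,2J}.$$

Choose $p=M^{-1/s}/K$ and $t=1+(\log M)/s$. Then $Kpe^t=e$, so the fraction in (11) is at most $es$. Since $1+2esR\le7sR$, condition (11) holds. Lemma 2 and $\kappa'\le J$ give

$$\epsilon_\kappa\ge\frac{\rho'^{\,2J}}{16}\min\left\{\frac{HB^2}{2J^2},\ \frac{\sigma B}{8M^{1/(2s)}\sqrt{KJ}}\right\}.$$

If $\kappa\le J$, let $\kappa'\uparrow\kappa$. Otherwise take $\kappa'=J\ge7$, for which $\rho'^{\,2J}\ge e^{-4J/(J-1)}\ge e^{-5}$. In both cases, the theorem follows from $J\le7sR$. ∎

### Proof of Theorem 3

It suffices to prove each term separately.

**The statistical term.** This bound is classical [20]. Take $F(x)=\frac\mu2(x\pm B)^2$ with $\mu=\min\{H,\sigma/(2B\sqrt{MT})\}$ and $\mathcal N(0,\sigma^2)$ gradient noise. The two transcripts have KL divergence at most $\frac12$. By Pinsker's inequality, for one of the two signs the error is at least $\mu B^2/2$ with probability at least $\frac14$.

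**The term $HB^2/T^2$.** Let $J=T+1$ and $N=J+1$, and take

$$\Phi(y)=\frac12\sum_{j<N}(y_j-y_{j+1})^2+\frac{y_N^2}{2N}-y_1.$$

Its minimizer is $y_j^*=2N-j$. This is a chain with $G=0$, $\Gamma=0$, $w=\beta=1$, $H'=5$ and $B'^2=4N^3$, and $\operatorname{gap}(J)\ge N/2$. Choose $t$ large and then $p$ small, so that the last summand in (11) is below one. Lemma 2 gives $\epsilon_\kappa\ge cHB^2/T^2$ for every $\kappa\ge1$. This also proves the remaining term when $\kappa<4$.

**The remaining term for $\kappa\ge4$.** Set

$$w=\min\{K,\lfloor\sqrt\kappa/2\rfloor\},\qquad J=\lfloor6T+2wR\log M\rfloor,\qquad N=J+w.$$

Let $y_j^*=2N-j$, and let $k_j=(w+\mathbf 1\{j=N\})/y_j^*\le1$ for $j>J$. Define a chain by

$$y^\top Py=\sum_{j<N}(y_j-y_{j+1})^2+\sum_{j>J}k_jy_j^2,$$

$$G(y)=\sum_{j\le J}\psi_w(y_j-y_{j+w}),\qquad \zeta=e_1+w\sum_{j\le w}e_j.$$

At $y^*$, the short links contribute $e_1-e_N$ to the gradient. The long links contribute $w$ on the first $w$ coordinates and $-w$ on the last $w$. The terms with $k_j$ and $\zeta$ cancel these contributions, so $y^*$ is the minimizer and we may take $B'^2=4N^3$.

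At most $w$ long links cross any position. They end at distinct coordinates, and each exerts force at most $w$. Thus (b) holds with $\Gamma=w^{3/2}$.

By Cauchy–Schwarz,

$$\sum_{j\le J}(y_j-y_{j+w})^2\le w^2\sum_{j<N}(y_j-y_{j+1})^2.$$

Hence (c) holds with $Q=P$, $\kappa'=1+w^2<\kappa$ and $H'=9$. Moreover,

$$\operatorname{gap}(J)\ge\tfrac12\sum_{j>J}k_j(y_j^*)^2\ge\tfrac12w^2N.$$

Take $p=1/w$ and $t=1$. Condition (11) holds because $w+T+2wR\log M+4T\le6T+2wR\log M$. Lemma 2 gives

$$\epsilon_\kappa\ge c\min\left\{\frac{w^2HB^2}{N^2},\ \frac{\sigma B}{\sqrt N}\right\}.$$

Finally, $w^2\ge\min\{K^2,\kappa/16\}$ and $N\le7T+2wR\log M\le7TL$, which proves the stated bound. If $\kappa\le K^2/L^2$, then $w\le K/L$ and $N\le9T$, so no logarithmic factor is lost. ∎
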